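# Lottery or Race? A Sharp Learning-Rate Threshold for Neuron-Level Winning Tickets on Hard Single-Index Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

Lottery tickets are found at small learning rates, disappear at large ones, and return with warmup or rewinding. We derive this behavior from the training dynamics in one model. A single hidden layer ReLU network of width $m$ is trained by plain online SGD from a small balanced initialization. The two classes have equal means and covariances, and differ in a higher even moment along one hidden direction. A ticket is a set of neurons, retrained on fresh samples until the loss is a small constant below chance. Letting first the input dimension and then the width tend to infinity, we find an explicit critical learning rate $\eta_c$. At every fixed multiple of $\eta_c$, a single neuron of the dense network produces the drop in the loss. Below $\eta_c$, one neuron trained from its initial weights learns within a constant factor of the dense training time, and well below $\eta_c$ magnitude pruning finds such a neuron. Above $\eta_c$, no set of $m^{o(1)}$ neurons does so, however it is chosen, until the rewinding point passes a sharp time on the plateau. We also give a variational formula for the training time of the best subnetwork of every size $m^\gamma$.

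| Learning rate $\rho\eta_c$ | Dense network | Its winner, reset to initialization | Best $m^{o(1)}$ neurons at initialization |
|---|---|---|---|
| $\rho$ small | one winner | succeeds | succeed |
| $\rho$ just below $1$ | one winner | fails | succeed |
| $\rho\ge1$ | one winner | fails | fail |

*Table 1: Overview of results in the setting of Section 2. Success means reaching the target loss within a constant factor of the dense training time. A freshly initialized network of $m^{o(1)}$ neurons fails in every row.*

## 1 Introduction

Frankle and Carbin [2] found that a trained network can be pruned to a small subnetwork that trains well from its original initial weights. They conjectured that gradient descent seeks out such well-initialized subnetworks. Pinson [1] proposed a mechanism for shallow ReLU networks: neurons race to align with a direction set by the task, and the first to arrive takes most of the norm. That analysis uses gradient flow, where the race merely reveals a ranking fixed at initialization. The winner-takes-all stage is left as a conjecture.

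Experiments show that initialization is only part of the story. Tickets often require a small learning rate or warmup [2]. At large learning rates they do no better than a random reinitialization [3], unless they are rewound to a later iterate [4]. Frankle et al. [4] attribute this to SGD noise. So when is the winner chosen by a lottery at initialization, and when by what happens during the race?

We answer this for the tasks, the neuron-level masks, the target loss and the iterated limit of Section 2. **Our contributions are:**

- We prove that one neuron takes essentially all the norm at the first drop of the loss (Theorem 3.3), and compute the training time of the best subnetwork of each size $m^\gamma$ (Theorem 3.5).
- We show that tickets of size $m^{o(1)}$ exist at initialization exactly when $\eta<\eta_c$ (Theorem 4.1). Magnitude pruning to one neuron works well below $\eta_c$, and already fails slightly below it (Theorem 4.2).
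- We show that as $\eta/\eta_c\to\infty$ the best mask loses its whole advantage over reinitialization (Theorem 4.3), and that above $\eta_c$ tickets reappear at a sharp rewinding time (Theorem 4.4).

The idea is that a neuron can be lucky in its initial weights and also in the gradient noise it receives. The best of $m$ neurons has a total budget of luck of order $\log m$, divided between the two. A mask preserves the first kind and loses the second.

**Related Work.** Strong lottery ticket theorems [5] concern approximation without training. Gadhikar and Burkholz [6] explain an advantage of learning rate rewinding through sign changes in a single neuron. Edelman et al. [7] treat width as a parallel search for lucky neurons on sparse parities.

The closest rigorous result is by Ren et al. [8]. For Gaussian data and even activations of high information exponent, they prove that one student neuron wins each teacher direction. Their step size is smaller than ours by a power of the width, and their winners are determined by the initial overlaps. Zhou et al. [9] derive logarithmic corrections to learning times and step sizes from the extreme initial overlaps.

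The step size scale $d^{-k/2}$ and the time scale $d^{k-1}$ are due to Ben Arous et al. [10]. Our diffusion limit follows the approach of [11]; see also [12]. For phase retrieval, Arnaboldi et al. [13] find that noise and width have little effect on the escape time. The separation of alignment from growth goes back to [14], and the limit shape of a Gaussian sample is classical [15]. We are not aware of an earlier proof of a learning-rate threshold for the existence of tickets.

## 2 Preliminaries and Notation

**Tasks.** Fix a law for $(\xi,y)\in\mathbb R\times\{\pm1\}$. We assume that $\xi$ has a density bounded by $Ce^{-|\xi|/C}$, that $\mathbb E\xi^2=1$, and that
$$\mathbb E y=\mathbb E[y\xi]=\mathbb E[y\xi^2]=0 .$$
We also assume that $\mathbb E[y\xi^k]\neq0$ for some even $k$. Let $k\ge4$ be the smallest one, and write $\kappa=k-2$. The input is $x=(\xi,g)$, with $g\sim\mathcal N(0,I_d)$ independent of $(\xi,y)$. Training is rotation invariant, so the first axis stands for an unknown direction. With $\phi$ the standard normal density, put
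$$c_*=\frac{\phi^{(k-2)}(0)\,\mathbb E[y\xi^k]}{2\,k!}.$$
Exchanging the labels if needed, we take $c_*>0$.

For example, let $\xi$ be standard normal and let $y=1$ exactly when $|\xi|\in[z_1,z_2]$, where the band carries half the mass and half the second moment. Then $k=4$, since $\mathbb E[y(\xi^2-z_1^2)(\xi^2-z_2^2)]<0$.

**Single hidden layer ReLU networks.** Neuron $j$ has weights $\sigma\theta_j$, where $\theta_j=(a_j,w_j)$ and $\sigma=d^{-\alpha}$. The network is
$$f(x)=\sigma^2\sum_{j=1}^m a_j(w_j\cdot x)_+ .$$
Initially $a_j=s_j$ is a uniform sign and $w_j\sim\mathcal N(0,I/d)$, all independently. A neuron is *positive* if $s_j=1$. Both layers are trained by SGD on the loss $\log(1+e^{-yf(x)})$, with one fresh sample per step.

**Learning rate and time.** Put $L=2\log m$ and
$$\eta_c=\frac{16k(k-2)}{k-3}\,c_*\,\frac{L^{\kappa/2}}{d^{k/2}},\qquad N=\frac{8}{\eta_c^2d}\asymp\frac{d^{k-1}}{L^{\kappa}} .$$
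Step $n$ takes place at time $t=n/N$ and has size $\eta=\eta_c h(t)$. The schedule $h$ is a fixed positive continuous function. Define
$$R(t)=1+\int_0^th^2,\qquad A(t)=\frac{k-3}{2}\int_0^t hR^{-(k-1)/2},$$
and set $A^{-1}(z)=\infty$ for $z\ge A(\infty)$. For a constant schedule $h=\rho$,
$$A(t)=\frac{1-(1+\rho^2t)^{-(k-3)/2}}{\rho},\qquad A(\infty)=\frac1\rho. \tag{1}$$

**Tickets.** Fix $\alpha\ge\alpha_0$ and $0<\delta\le\delta_0$, where $\alpha_0\ge k$ and $\delta_0$ depend only on the law of $(\xi,y)$ (Appendix C.2). The learning time $\tau$ is the first time at which the population loss is at most $\log2-\delta$. The *winner* $J$ is the neuron of largest norm at that time.

A *mask* is a set $S$ of neurons. It may depend on the task, the initialization and the entire dense run. We reset these neurons to their weights at time $t_0$, delete the others, and resume the same step sizes on independent samples. The resulting learning time, including $t_0$, is $\tau(S,t_0)$. We write $\tau(S)=\tau(S,0)$.

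**Limits.** An event holds with high probability (w.h.p.) if $\lim_{m\to\infty}\liminf_{d\to\infty}\mathbb P=1$. We write $\tau\to T\in[0,\infty]$ if $\tau$ lies w.h.p. in each neighborhood of $T$. A ticket *succeeds* if its learning time is w.h.p. below some constant, and *fails* if that time tends to infinity.

## 3 Mathematical Theory

We first keep the width fixed and let $d\to\infty$. Training then splits into a long phase of noisy alignment and a very short phase of unlocking. Afterwards we let $m\to\infty$ to determine the outcome of the race.

### 3.1 Equations of Stochastic Gradient Descent

With $r=y/(1+e^{yf(x)})$, each neuron is updated by
$$\Delta a=\eta r\,(w\cdot x)_+,\qquad \Delta w=\eta r\,a\,\mathbf 1\{w\cdot x>0\}\,x. \tag{2}$$
Let $\mu=\sigma^2\sum_j|\theta_j|^2$ and $G(w)=\frac12\mathbb E[y(w\cdot x)_+]$. Since $\mathbb E[xx^\top]=I$, we have $\|f\|_{L^2}\le\mu/2$ and $\|r-y/2\|_{L^2}\le\mu/8$. By Cauchy–Schwarz, the conditional mean of a step is
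$$\mathbb E\,\Delta\theta=\eta\nabla\big(aG(w)\big)+O(\eta\mu|\theta|), \tag{3}$$
with an absolute constant.

Split $w=(b,u)$ in the same way as $x=(\xi,g)$, and put $p=b/|u|$. Integrating over $g$ gives $G(w)=|u|\Gamma(p)$, where
$$\Gamma(p)=\tfrac12\mathbb E[y\psi(p\xi)],\qquad \psi(z)=\mathbb E(z+g_1)_+ .$$
Since $\psi''=\phi$ is even, the moment assumptions give
$$\Gamma(p)=c_*p^k+O(p^{k+2}),\qquad \Gamma'(p)=kc_*p^{k-1}+O(|p|^{k+1}). \tag{4}$$
Also $\partial_bG=\Gamma'$ and $\nabla_uG=(\Gamma-p\Gamma')u/|u|$.

The *alignment* of neuron $j$ is $\zeta_j=\sqrt{d/L}\,b_j$. Initially $\zeta_j\sim\mathcal N(0,1/L)$, so the largest initial alignment is close to $1$.

### 3.2 Phase 1: Noisy Alignment

All neurons see the same samples, so their noises are correlated. Let $\chi(q)=1-\arccos(q)/\pi$. Define $Q_{jj}=R$ and, for $i\ne j$,
$$Q_{ij}'=s_is_jh^2\chi(Q_{ij}/R),\qquad Q_{ij}(0)=0 .$$
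The cosine $q=Q_{ij}/R$ solves $dq/d\log R=s_is_j\chi(q)-q$. For equal signs it increases towards the first zero $q_*$ of $\chi(q)-q$. We have $q_*<\cos(\pi/6)$, because $5/6<\cos(\pi/6)$. For opposite signs it stays in $(-1/2,0]$.

A deterministic starting state at time $t_0$, for any fixed set of neurons, is *regular* if $a_j\to s_j$, $u_i\cdot u_j\to Q_{ij}(t_0)$ and $\zeta_j\to z_j\in\mathbb R$ as $d\to\infty$.

**Lemma 3.1 (The limit system).** *Start from a regular state. Stop at a fixed time $T$, or when some $|\zeta_j|$ reaches a level $K>\max_j|z_j|$. Until then, $a_j\to s_j$ and $u_i\cdot u_j\to Q_{ij}$, uniformly in probability. For all but countably many $K$, the stopped alignments and the stopping time converge in law to those of*
$$\zeta_j(t)=X_j(t)+\frac{s_j}{\kappa}\int_{t_0}^t\zeta_j^{k-1}\,dA,\qquad X_j=z_j+\frac{W_j}{\sqrt L}. \tag{5}$$
*Here $W$ is a continuous centered Gaussian process with independent increments and $\mathbb E[W_i(t)W_j(t)]=Q_{ij}(t)-Q_{ij}(t_0)$.*

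**Proof outline:** We compute the conditional moments of (2) and apply the martingale central limit theorem. See Appendix A.

We call $X_j$ the *driver* of neuron $j$. For a continuous path $X$, let $\zeta_X$ solve (5) with sign $+1$. Let $\mathsf T(X)\in(t_0,\infty]$ be the time at which $|\zeta_X|$ explodes.

**Lemma 3.2 (Explosion).**

1. *The map $\mathsf T$ is continuous under locally uniform convergence, and $\zeta_X(t)$ is jointly continuous for $t<\mathsf T(X)$.*
2. *A constant driver $z$ explodes at $A^{-1}(A(t_0)+|z|^{-\kappa})$. As long as $|X|\le z$, we have $|\zeta_X|\le\zeta_z$.*
3. *In (5), negative neurons never explode. The finite explosion times of the positive neurons have no atoms and are almost surely distinct.*

The proof is in Appendix B.

### 3.3 Phase 2: Unlocking

**Theorem 3.3 (The winner takes all).** *Start a fixed set of neurons from a regular state, and let $t_*$ be the first explosion time in (5). As $d\to\infty$, $\tau$ converges in law to $t_*$. On bounded time intervals, $J$ converges to the index of the exploding neuron, jointly with $\tau$ and the alignments before $t_*$.*

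*Moreover, for each $T$, outside an event of probability $o(1)$, $\tau\le T$ implies that at time $\tau$*
$$|\sigma\theta_J|^2\ge3\delta,\qquad |\sigma\theta_j|^2\le\sigma\quad\text{for all }j\ne J .$$

**Proof outline:** A neuron of large alignment quickly reaches a constant correlation with the labels. Its norm then grows to order one in $o(N)$ steps, before a second neuron can follow. See Appendix C.

Appendix C.4 shows that this theorem reduces every statement below, including those about arbitrary masks, to the limit system. From now on we work in that system.

### 3.4 The Outcome of the Race

Let $Q_+$ be the value of $Q_{ij}$ for two distinct positive neurons, and put $V=R-1-Q_+$. Then
$$V'=h^2\nu,\qquad \nu=\arccos(Q_+/R)/\pi\in(1/6,1/2].$$
The noise of a positive neuron is the sum of a common part of variance $Q_+$ and an independent private part of variance $V$. Define
$$\mathcal I(X)=\int_0^\infty\frac{X'^2}{V'},\qquad \mathcal E(X)=X(0)^2+\mathcal I(X),$$
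with value $\infty$ if $X$ is not absolutely continuous. The two terms of $\mathcal E$ measure luck at initialization and luck during training. Sublevel sets of $\mathcal E$ are compact, and Cauchy–Schwarz gives
$$|X(t)-X(0)|^2\le\mathcal I(X)V(t),\qquad X(t)^2\le\mathcal E(X)(1+V(t)). \tag{6}$$

**Lemma 3.4 (The drivers fill a ball).** *Fix $\gamma\in[0,1]$, $\varepsilon>0$ and $T$, and use the supremum norm on $[0,T]$. The following hold w.h.p.*

1. *Among $\lceil m^\gamma\rceil$ freshly initialized neurons, every positive driver is within $\varepsilon$ of $\{\mathcal E\le\gamma\}$. If $\gamma>0$, every point of that set is within $\varepsilon$ of a positive driver.*
2. *Among at most $m^{\gamma+o(1)}$ positive neurons chosen independently of the noise, every path $X_j-X_j(0)$ is within $\varepsilon$ of $\{X(0)=0,\ \mathcal I\le\gamma\}$. The failure probability is uniform in the choice.*

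**Proof:** The common noise divided by $\sqrt L$ tends to zero. Without it, the positive drivers are independent copies of $B(1+V(t))/\sqrt L$, with $B$ a Brownian motion. By Schilder's theorem [16, Theorem 5.2.3], such a path lies in a closed set $F$ with probability at most $m^{-\inf_F\mathcal E+o(1)}$. It lies in an open set $O$ with probability at least $m^{-\inf_O\mathcal E-o(1)}$.

Outside the open $\varepsilon$-neighborhood of $\{\mathcal E\le\gamma\}$, compactness gives $\inf\mathcal E>\gamma$, so a union bound applies. Conversely, cover the set by finitely many small balls whose centers have $\mathcal E<\gamma$. By independence, each ball is hit w.h.p. Part 2 is the same union bound for $B(V(t))/\sqrt L$. ∎

Define
$$T_{\rm best}(\gamma)=\min_{\mathcal E(X)\le1,\ \mathcal I(X)\le\gamma}\mathsf T(X),\qquad T_{\rm fresh}(\gamma)=\min_{\mathcal E(X)\le\gamma}\mathsf T(X).$$
Put $T_{\rm dense}=T_{\rm fresh}(1)$, and call the paths attaining it *optimal*.

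**Theorem 3.5 (Training time at every size).** *Fix a schedule and $\gamma\in[0,1]$.*

1. *The dense network has $\tau\to T_{\rm dense}$. If this time is finite, the winner's driver is w.h.p. arbitrarily close to an optimal path.*
2. *A fresh network of width $\lceil m^\gamma\rceil$, trained with the same step sizes, has $\tau\to T_{\rm fresh}(\gamma)$.*
3. *For every $T<T_{\rm best}(\gamma)$, every mask of size at most $m^{\gamma+o(1)}$ has $\tau(S)>T$ w.h.p.*
4. *The $\lceil m^\gamma\rceil$ neurons with the largest $s_j|\zeta_j(0)|$ have $\tau(S)\to T_{\rm best}(\gamma)$.*

**Proof:** Parts 1 and 2 follow from Lemma 3.4(1), compactness and the continuity of $\mathsf T$.

For part 3, give all $m$ neurons a retraining noise. The system for $S$ is a marginal of this full system. All positive drivers are close to $\{\mathcal E\le1\}$. The mask is independent of the new noise, so Lemma 3.4(2) also applies to its drivers. By compactness they are close to paths satisfying both constraints, and these do not explode by time $T$.

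For part 4 with $\gamma=0$, the selected driver is close to the constant $1$ or $-1$. Now let $\gamma>0$ and $T_{\rm best}(\gamma)<\infty$, and take a minimizer $X$. By symmetry we may assume $\zeta_X\to+\infty$. Adding a nonnegative constant to $X$ cannot delay the explosion, so we may also assume $X(0)=\sqrt{1-\mathcal I(X)}$.

Shrink $X-X(0)$ slightly and adjust the initial value. This gives paths $\tilde X$ arbitrarily close to $X$ with $\mathcal E(\tilde X)<1$ and $\tilde X(0)^2>1-\gamma$. W.h.p. some positive driver is arbitrarily close to $\tilde X$. By the Gaussian tail bound, only $o(m^\gamma)$ neurons have a larger initial alignment, so this neuron belongs to the mask. ∎

## 4 Relationship to Effective Capacity

By Theorem 3.3, the network that reaches the target loss has the effective capacity of one neuron. We now ask whether that capacity would have sufficed from the start. The four theorems below use the setting of Section 2 with a constant learning rate $\rho\eta_c$.

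For a mask of size $m^{o(1)}$, the retraining noise is uniformly negligible by Lemma 3.4(2). Let $t_0<T_{\rm dense}$, and let $z$ be the largest $|\zeta_j(t_0)|$ among the positive neurons of $S$, or $0$ if there are none. Lemma 3.2 gives
$$\tau(S,t_0)\approx A^{-1}\big(A(t_0)+z^{-\kappa}\big), \tag{7}$$
with an error that vanishes w.h.p. in the topology of $[0,\infty]$. In particular, a fresh network of $m^{o(1)}$ neurons has $z\to0$ and fails.

**Theorem 4.1 (The critical learning rate).**

1. *For every $\rho$, $0<T_{\rm dense}<\infty$. For $\rho\ge1/2$, $T_{\rm dense}\le C_k$, a constant depending only on $k$.*
2. *If $\rho<1$, the best-aligned positive neuron at initialization succeeds on its own, with*
$$\tau\to\rho^{-2}\big((1-\rho)^{-2/(k-3)}-1\big).$$
3. *If $\rho\ge1$, every mask of size $m^{o(1)}$ fails when reset to initialization.*
4. *If $\rho>1$, every mask of bounded size needs order $d^{k-1}$ steps:*
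$$\lim_{c\downarrow0}\limsup_{m\to\infty}\limsup_{d\to\infty}\mathbb P\big(\tau(S)\le cL^\kappa\big)=0 .$$
*A single fresh positive neuron already learns within this order of time, in probability.*

**Proof:** Parts 2 and 3 follow from (1) and (7), since the largest initial alignment tends to $1$. The constant driver $1$ also shows that $T_{\rm dense}<\infty$ when $\rho<1$. Positivity follows from compactness.

For $\rho\ge1/2$ and $t\ge4$, take $X=V(\cdot\wedge t)/\sqrt{V(t)}$, which has $\mathcal E(X)=1$. Unless it has already exploded, $\zeta_X(t)^2\ge V(t)\ge\rho^2t/6$. Also
$$A(2t)-A(t)\ge\tfrac{k-3}{2}\rho t\,(3\rho^2t)^{-(k-1)/2}.$$
Thus $\zeta_X(t)^\kappa(A(2t)-A(t))\ge c_k\sqrt t$. This exceeds $1$ for some $t$ depending only on $k$, which forces explosion by time $2t$. Part 4 is proved in Appendix D. ∎

For tickets of bounded size, the gain from selecting among $m$ initial neurons therefore drops at $\eta_c$ from a factor of order $(\log m)^{k-2}$ to a constant.

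**Theorem 4.2 (Magnitude pruning).** *There are constants $0<\rho_0<\rho_1<1$ and $C$, depending only on $k$, with the following properties.*

1. *If $\rho\le\rho_0$, then $\tau(\{J\})\le(1+C\rho)T_{\rm dense}$ w.h.p. Moreover $T_{\rm best}(C\rho)=T_{\rm dense}$.*
2. *If $\rho>\rho_1$, the winner fails when reset to initialization.*

**Proof:** By (7) and Theorem 3.5, $\tau(\{J\})$ is close to $A^{-1}(|X(0)|^{-\kappa})$ for some optimal $X$.

For small $\rho$, put $T_1=A^{-1}(1)$ and $v=V(T_1)\le\rho^2T_1/2=O(\rho)$. An optimal path explodes by $T_1$, so Lemma 3.2(2) forces $\sup_{[0,T_1]}|X|\ge1$. By (6),
$$|X(0)|+\sqrt{v(1-X(0)^2)}\ge1,\qquad\text{hence}\qquad |X(0)|\ge\frac{1-v}{1+v}.$$
In particular $\mathcal I(X)=O(\rho)$, which gives the claim about $T_{\rm best}$. The second bound in (6) gives $A(T_{\rm dense})\ge(1+v)^{-\kappa/2}$. So $A(T_{\rm dense})$ and $|X(0)|^{-\kappa}$ are both $1+O(\rho)$. Part 1 follows because $A^{-1}(z)=\frac{2z}{(k-3)\rho}(1+O(\rho))$ for bounded $z$.

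For part 2, only $\rho<1$ remains. Suppose an optimal path has $|X(0)|^\kappa>\rho$. Then $\mathcal I(X)<1-\rho^{2/\kappa}$, so as $\rho\uparrow1$ we get $|X|\le1+o(1)$ on $[0,C_k]$. But $A(C_k)$ tends to a number below $1$. Hence $X$ does not explode by $C_k$, contradicting Theorem 4.1(1). For $\rho$ near $1$, all optimal paths therefore have $|X(0)|^{-\kappa}\ge A(\infty)$. ∎

**Theorem 4.3 (Large learning rates).** *For every $\gamma\in(0,1]$,*
$$\lim_{\rho\to\infty}\frac{T_{\rm best}(\gamma)}{T_{\rm dense}}=\lim_{\rho\to\infty}\frac{T_{\rm fresh}(\gamma)}{T_{\rm dense}}=\gamma^{-(k-2)} .$$

**Proof outline:** After division by $\rho$, the initial alignment disappears and the equation becomes scale invariant. See Appendix E.

**Theorem 4.4 (The rewinding time).** *For $\rho>1$ there is a time $t_{\rm rw}\in(0,T_{\rm dense})$ with the following properties.*

1. *Every mask of size $m^{o(1)}$ fails when rewound to $t_0\le t_{\rm rw}$.*
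2. *For $t_{\rm rw}<t_0<T_{\rm dense}$, the best-aligned positive neuron at time $t_0$ succeeds on its own.*
3. *For each $\varepsilon>0$ and all $t_0<T_{\rm dense}$ close enough to $T_{\rm dense}$, w.h.p. $\tau(\{J\},t_0)\le T_{\rm dense}+\varepsilon$.*

**Proof:** For $t<T_{\rm dense}$ put
$$Z(t)=\max_{\mathcal E(X)\le1}|\zeta_X(t)|,\qquad D(t)=A(t)+Z(t)^{-\kappa}.$$
By Lemma 3.4, the best positive alignment at time $t$ tends to $Z(t)$. By (7), parts 1 and 2 follow once $D$ crosses $1/\rho$ exactly once, from above. The function $D$ is continuous, starts at $1>1/\rho$, and tends to $A(T_{\rm dense})<1/\rho$. It remains to show that it is strictly decreasing.

Let $t<t'<T_{\rm dense}$. Take an admissible $X$ with $\zeta_X(t)=Z(t)$, and keep it constant after $t$. Then $A(t')+\zeta_X(t')^{-\kappa}=D(t)$. Choose $U$ that vanishes on $[0,t]$, increases on $[t,t']$ and has $\mathcal I(U)=1$. The driver $\sqrt{1-\varepsilon^2}X+\varepsilon U$ has $\mathcal E\le1$. At $\varepsilon=0$, the derivative of its solution at time $t'$ is
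$$\int_t^{t'}U'(v)\exp\Big(\frac{k-1}{\kappa}\int_v^{t'}\zeta_X^\kappa\,dA\Big)dv>0 .$$
So $Z(t')>\zeta_X(t')$, and $D(t')<D(t)$.

For part 3, the optimal paths are bounded by a common constant $z$ on $[0,T_{\rm dense}]$. Lemma 3.2(2), applied from $t_0$, gives
$$(|\zeta_X(t_0)|+2z)^\kappa\big(A(T_{\rm dense})-A(t_0)\big)\ge1 .$$
Thus $|\zeta_X(t_0)|\to\infty$ uniformly as $t_0\uparrow T_{\rm dense}$, and (7) applies. ∎

At all these rewinding times, the loss of the dense network is still $\log2+o(1)$.

**Note 1: Prediction at Initialization.** For $0\le z<1$, w.h.p. $m^{1-z^2+o(1)}$ neurons have initial alignment above $z$. For small $\rho$, the proof of Theorem 4.2 therefore places the winner among the top $m^{O(\rho)}$ neurons at initialization, in line with [1]. As $\rho\to\infty$, Theorem 4.3 forces $\mathcal I(X)\to1$ for optimal paths. Then $X(0)\to0$, and the exponent of the winner's initial rank tends to $1$.

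**Note 2: Warmup.** For a general schedule, (7) shows that a successful one-neuron ticket exists at initialization exactly when
$$A(\infty)=\int_0^\infty\frac1h\;d\big(1-R^{-(k-3)/2}\big)>1 .$$
Any linear warmup that starts at $0<h(0)<1$ and is slow enough satisfies this, whatever its peak. Indeed, as the warmup slows, $A$ converges locally uniformly to (1) with $\rho=h(0)$.

**Note 3: Signs.** Suppose that the hidden direction has uniformly vanishing coordinates in the input basis. Replace the best-aligned initial $w_j$ by $\operatorname{sign}(w_j)/\sqrt d$, in the spirit of [18]. By the central limit theorem, the old and new alignments of each neuron become jointly Gaussian with correlation $\sqrt{2/\pi}$. The selected neuron thus has $z\to\sqrt{2/\pi}$ in (7). It succeeds exactly when $\rho<(2/\pi)^{\kappa/2}$.

## 5 Limitations and Conclusion

In this model, the learning rate decides whether the reduction in capacity can be traced back to initialization. The dense network has one winner on both sides of $\eta_c$, but small tickets exist at initialization only below it. Prunability after training therefore does not imply the existence of a comparably small ticket.

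The results have several limitations. The tasks have one hidden direction and no signal in the first two moments. The initialization is small and balanced. The dimension tends to infinity before the width, and we give no rates. Masks remove whole neurons, and retraining uses fresh samples and the original step sizes. The target is the first constant drop in the loss. Our lower bounds on learning times extend to any lower target loss, but our upper bounds do not. Weight-level masks, later stages of training and deeper networks remain open.

## A Dynamics on the Plateau

We prove Lemma 3.1. In Appendices A and C, the width, schedule and time horizon are fixed, and expectations of increments are conditional on the past. We use
$$\eta\asymp d^{-k/2},\qquad N\eta\asymp d^{k/2-1},\qquad N\eta^2d=8h^2 .$$

Stop also when $(a_j,u_i\cdot u_j)$ leaves a small fixed neighborhood of $(s_j,Q_{ij}(t))$. Until then, $\mu=O(d^{-2k})$ and $p_j=O(d^{-1/2})$.

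Write $\mathbf 1_j$ for the gate of neuron $j$, and $q_{ij}$ for the cosine between $u_i$ and $u_j$. The gate differs from $\mathbf 1\{u_j\cdot g>0\}$ with probability $o(1)$. Two such Gaussian gates are both open with probability $\chi(q_{ij})/2$. Since $r^2\to1/4$ boundedly in probability, we have uniformly
$$\mathbb E[r^2\mathbf 1_i\mathbf 1_j\xi^2]=\frac{\chi(q_{ij})}{8}+o(1),\qquad \mathbb E\Big[r^2\mathbf 1_i\mathbf 1_j\frac{|g|^2}{d}\Big]=\frac{\chi(q_{ij})}{8}+o(1). \tag{8}$$

The increments of $a_j$ and $u_i\cdot u_j$ have $L^2$ norm $O(\eta)$. By Doob's inequality, their martingale parts are $O(d^{-1/2})$ in probability over $O(N)$ steps. By (3) and (4), their drift terms linear in $\eta$ sum to $O(N\eta d^{-k/2})=o(1)$. The only remaining term is $\Delta u_i\cdot\Delta u_j$, and (8) gives
$$N\,\mathbb E[\Delta u_i\cdot\Delta u_j]=h^2a_ia_j\chi(q_{ij})+o(1).$$
For $i=j$ we have $\chi(q_{ij})=1$. For $i\ne j$ the limiting cosine stays away from $\pm1$, so $\chi$ is Lipschitz there. Gronwall's inequality proves the first claim. It also shows that the additional stop occurs with probability $o(1)$.

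Next, $\Delta\zeta_j=\sqrt{d/L}\,\eta ra_j\mathbf 1_j\xi$. By (3), (4), (8) and the definition of $\eta_c$,
$$N\,\mathbb E\Delta\zeta_j=\frac{8kc_*L^{\kappa/2}}{\eta_cd^{k/2}}\,s_jhR^{-(k-1)/2}\zeta_j^{k-1}+o(1)=\frac{s_jA'}{\kappa}\zeta_j^{k-1}+o(1),$$
$$N\operatorname{Cov}(\Delta\zeta_i,\Delta\zeta_j)=Q_{ij}'/L+o(1),\qquad \mathbb E|\Delta\zeta_j|^4=O(N^{-2}).$$

After the stop, continue the martingale part of $\zeta$ by independent Gaussian increments with the limiting covariance. Its predictable covariation converges to a continuous deterministic function, and its largest jump tends to zero in $L^2$. Under these conditions, the martingale central limit theorem [17, Theorem 7.1.4] gives convergence to $W/\sqrt L$.

The drift is Lipschitz for $|\zeta|\le K+1$, so Gronwall's inequality gives (5) up to the stop. Finally, the hitting time of level $K$ is almost surely a continuous functional of the limiting path for all but countably many $K$. ∎

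## B Explosion Times

We prove Lemma 3.2. For a positive neuron, $Y=\zeta_X-X$ solves
$$Y'=\frac{A'}{\kappa}(Y+X)^{k-1}.$$

**Part 1.** Continuous dependence for ordinary differential equations gives continuity before explosion and lower semicontinuity of $\mathsf T$. Now let $X_n\to X$ and $\mathsf T(X)<T$. All these paths are bounded by some $z$ on $[t_0,T]$. For any $K\ge2z$, there is a time before $\mathsf T(X)$ at which $|Y_n|>K$ for all large $n$. From then on, $|Y_n|'\ge c|Y_n|^{k-1}$, so explosion follows within time $CK^{-\kappa}$. Taking $K$ large gives $\mathsf T(X_n)<T$.

**Part 2.** For a constant nonzero driver, $(|\zeta|^{-\kappa})'=-A'$. If $|X|\le z$, then $|\zeta_X|\le z+\kappa^{-1}\int|\zeta_X|^{k-1}dA$. The comparison principle for integral inequalities gives $|\zeta_X|\le\zeta_z$.

**Part 3.** For a negative neuron, $|Y|$ decreases whenever $|Y|>|X|$, because $k-1$ is odd. So it cannot explode.

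For a positive neuron, fix the noise and take two solutions $\zeta>\tilde\zeta$ with different initial values. Suppose both tend to $+\infty$ at the same finite time $T$, and put $\Lambda(t)=A(T)-A(t)$. For each of them $(Y^{-\kappa})'=-(1+o(1))A'$, so $\zeta\sim\tilde\zeta\sim\Lambda^{-1/\kappa}$. But near $T$,
$$\big(\log(\zeta-\tilde\zeta)\big)'\ge\frac{k-1}{\kappa}A'\tilde\zeta^\kappa=\Big(\frac{k-1}{\kappa}+o(1)\Big)\frac{A'}{\Lambda}.$$
Hence $\zeta-\tilde\zeta\ge\Lambda^{-(k-1)/\kappa+o(1)}\gg\zeta$, a contradiction. The same holds at $-\infty$. Thus each finite explosion time arises from at most two initial values.

Fix $t_1>t_0$. The noise of the positive neurons is nondegenerate, since $V'>0$. By Girsanov's theorem and localization, their alignments at time $t_1$ have a joint density on the event $t_*>t_1$. They are also independent of the later noise increments. Conditioning on those increments and on the other alignments rules out ties and atoms on this event. Now let $t_1\downarrow t_0$. ∎

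## C Unlocking

### C.1 From large alignment to constant correlation

By (4), we can choose $p_0\le1/2$ such that for $|p|\le2p_0$,
$$\tfrac{c_*}{2}p^k\le\Gamma(p)\le p\Gamma'(p)\le2k\Gamma(p). \tag{9}$$
Put
$$H(\theta)=\frac{aG(w)}{|\theta|^2},\qquad \lambda=\frac{c_*p_0^{k+1}}{60\sqrt{2k}},$$
and take $p_0$ small enough that $\lambda\le1$.

Suppose that the stop in Lemma 3.1 is caused by a positive neuron, which we call $J$, while all others have $|\zeta_j|\le M$. Write $R\ge1$ for the current value of $R(t)$. We treat $\zeta_J>0$; the other sign is identical. Constants may depend on $M$ but not on $K$, which we take large.

**Claim.** *With probability $1-O(1/K)-o(1)$, within $N/K$ steps we reach a state with $H(\theta_J)\ge2\lambda$. In that state all $|\theta_j|$ are bounded, all $|u_j|^2\ge1/4$, and $|\zeta_j|\le M+1$ for $j\ne J$.*

**Proof:** Stop when $p_J\ge p_0$, when $N/K$ steps have passed, or when one of the following conditions fails:
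$$|u_j|^2\ge R/4,\quad |\theta_j|^2\le6R\quad(\text{all }j),\qquad a_J\ge\tfrac12,\quad \zeta_J\ge K/2,\qquad |\zeta_j|\le M+1\quad(j\ne J). \tag{10}$$
Until then $\mu\le d^{-k}$. By (2) and (3), up to errors $O(1/N)$,
$$\mathbb E\Delta a=\eta|u|\Gamma,\qquad \mathbb E\Delta(a^2)=2\eta a|u|\Gamma,$$
$$\mathbb E\Delta(b^2)=2\eta a|u|\,p\Gamma',\qquad \mathbb E\Delta|u|^2=2\eta a|u|(\Gamma-p\Gamma').$$
As in Appendix A, the martingale parts and the largest increments of these quantities are $o(1)$ in probability. The martingale part of each $\zeta_j$ has variance $O(1/K)$. It therefore stays below $1/2$ in absolute value with probability $1-O(1/K)$. We work on these events.

For $j\ne J$, all the drifts above and the drift of $\zeta_j$ are $O(1/N)$ per step. So these neurons do not violate (10). This estimate uses no information about $J$ beyond $\mu\le d^{-k}$.

For $J$, the inequalities (9) show that
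$$a,\qquad |w|^2,\qquad -|u|^2,\qquad a^2-\frac{b^2}{2k}$$
are nondecreasing and that $a^2-|w|^2$ is constant, all up to $O(1/K)+o(1)$. Initially $a=1+o(1)$, $b=o(1)$ and $|u|^2=R+o(1)$. Since $b^2\le|u|^2$ through the stopping step, we obtain
$$a\ge\tfrac34,\qquad |u|^2\ge R/3,\qquad |\theta|^2\le5R,\qquad a^2\ge\frac{b^2}{2k}. \tag{11}$$
Moreover, (3) and (9) give $N\,\mathbb E\Delta\zeta_J\ge c\,\zeta_J^{k-1}$. Hence $\zeta_J\ge K-1$, and (10) does not fail.

To bound the duration, let $U(\zeta)=(\zeta^2+K^2)^{-\kappa/2}$. We have $|U''|\le CK^{-k}$ everywhere, and $U'(\zeta)\zeta^{k-1}\le-c$ for $\zeta\ge K/2$. Taylor's formula gives $\mathbb E\Delta U(\zeta_J)\le-c'/N$ before the stop. Since $0\le U\le K^{-\kappa}$, the expected number of steps is $O(NK^{-\kappa})$. As $\kappa\ge2$, Markov's inequality shows that $N/K$ steps pass with probability $O(1/K)$.

So the stop is caused by $p_J\ge p_0$. There, (9) and (11) give
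$$H(\theta_J)\ge\frac{p_0}{\sqrt{2k}}\cdot\frac{c_*p_0^k}{2}\cdot\frac{R/3}{5R}=2\lambda .\qquad∎$$

### C.2 Growth of the norm

From the state just reached, let $\ell$ be the sum of the subsequent step sizes. Consider the window $\ell\le(\alpha/\lambda)\log d$, which contains $O(N\log d/d)=o(N)$ steps. Over this window, $\sum\eta^2|x|^2$ has mean $O(\eta d\log d)=o(1)$. By (2), $|\Delta\theta|\le\eta|x||\theta|$.

We first check that $H$ is smooth enough. For a unit vector $e$,
$$|e\cdot(\nabla G(w)-\nabla G(w'))|\le\mathbb E\big[|e\cdot x|\,\mathbf 1\{\text{the two gates differ}\}\big]\le C\,\angle(w,w').$$
Indeed, project $x$ on the span of $e,w,w'$ and the first axis. This span has dimension at most four, and the projected density is bounded by the rotation-invariant function $Ce^{-|z|/C}$. Also $|G(w)|\le|w|/2$, so $H\ge\lambda$ implies $|w|\ge2\lambda|\theta|$. Consequently, with probability $1-o(1)$, throughout the window
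$$\Delta\log|\theta|^2=\frac{4\eta ra(w\cdot x)_+}{|\theta|^2}+O(\eta^2|x|^2),$$
$$\Delta H=\nabla H\cdot\Delta\theta+O(\eta^2|x|^2)\qquad\text{when }H\ge\lambda .$$

We have $|\nabla H|\le C/|\theta|$, $\ \theta\cdot\nabla H=0$ and $\nabla(aG)=|\theta|^2\nabla H+2H\theta$. By (3), the two leading terms have means
$$\eta\big(4H+O(\mu)\big)\qquad\text{and}\qquad\eta\big(|\theta|^2|\nabla H|^2+O(\mu)\big).$$
Their martingale parts have total variance $o(1)$. Let $C_0\ge2$ be an absolute constant bounding both $O(\mu)$ coefficients, and set
$$\mu_0=\lambda^2/C_0,\qquad \alpha_0=k+C_0k/\lambda,\qquad \delta_0=\lambda\mu_0/2 .$$

Stop when $\mu>\mu_0$ or $H(\theta_J)<\lambda$. Recall that $|H|\le1/4$. With probability $1-o(1)$, the following hold until the stop, uniformly and up to additive errors $o(1)$:

- Over any subinterval, $\log|\theta_J|^2$ increases by at least $3\lambda\,\Delta\ell$.
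- Over any subinterval, each $\log|\theta_j|^2$ increases by at most $C_0\,\Delta\ell$.
- $H(\theta_J)\ge2\lambda-C_0\sum\eta\mu$.

By the first property, the stop occurs inside the window.

As in C.1, the other neurons remain bounded until $\mu$ first exceeds $d^{-k}$. At that step $|\sigma\theta_J|^2\ge d^{-k}/2$, so $\ell$ can increase by at most $(k/\lambda)\log d$ before the stop. By the second property,
$$|\sigma\theta_j|^2=O(\sigma^2d^{C_0k/\lambda})\le\sigma\qquad(j\ne J).$$
Summing the exponential growth of $J$ backwards from the stop now gives $\sum\eta\mu\le\mu_0/(3\lambda)+o(1)$. By the third property, $H(\theta_J)$ stays above $\lambda$. So the stop occurs with $\mu=\mu_0+o(1)$.

Finally we use
$$\log2-\frac z2\le\log(1+e^{-z})\le\log2-\frac z2+\frac{z^2}8,\qquad \tfrac12\mathbb E[yf]=\sum_j|\sigma\theta_j|^2H(\theta_j).$$
At the stop, the loss is at most $\log2-\lambda\mu_0+\mu_0^2/32+o(1)<\log2-\delta_0$. At all times it is at least $\log2-\mu/4$. The target is therefore first reached inside this window, with $\mu\ge4\delta$, and then $|\sigma\theta_J|^2\ge3\delta$.

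### C.3 Proof of Theorem 3.3

Fix $T$ and an error probability $\varepsilon$. By Lemma 3.2(3), $\mathbb P(t_*=T)=0$, and all paths except one stay bounded up to a finite $t_*$. Choose $M$ and then $K$ so that, outside probability $\varepsilon$, one of two things happens in the limit system.

- We have $t_*>T$, and no alignment reaches $K$ by time $T$.
- We have $t_*<T$, and the exploding neuron reaches $K$ first. It does so within $\varepsilon$ of $t_*$, while all other alignments are smaller than $M$ in absolute value.

Lemma 3.1 transfers the stopped paths to SGD. In the first case $\mu=O(\sigma^2)$ up to $T$, so $\tau>T$. In the second case, C.1 and C.2 show that the same neuron is the winner, with the stated norms, after a further time of at most $1/K+o(1)$. This holds outside probability $O(1/K)+o(1)$. Let $d\to\infty$, then $K\to\infty$, then $\varepsilon\to0$. ∎

### C.4 Random starting states and masks

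Let $\Sigma_d=(a_j,\zeta_j,u_i\cdot u_j)_{i,j}$ describe the dense network at time $t_0$. For $t_0=0$, it converges in law to $\Sigma=(s_j,\zeta_j(0),Q_{ij}(0))_{i,j}$. For $t_0>0$, the analogous convergence holds on the event $t_*>t_0$, by Lemma 3.1. By Skorokhod's representation, we may treat these states as regular.

Condition on the dense run and the mask. By rotation invariance, the probability that $\tau(S,t_0)\le T$ is a function $\pi_d(S,\Sigma_d)$. Theorem 3.3 and the absence of atoms show that it converges to the corresponding probability $\pi(S,\Sigma)$ in (5). There are finitely many masks for fixed $m$. Hence, for any rule selecting a mask of size at most $n$,
$$\limsup_{d\to\infty}\mathbb P\big(\tau(S,t_0)\le T\big)\le\mathbb E\Big[\mathbf 1\{t_*>t_0\}\max_{|S|\le n}\pi(S,\Sigma)\Big]+\mathbb P(t_*\le t_0).$$
The maximizing set is itself a mask of the limit system, independent of the retraining noise. The last term vanishes as $m\to\infty$ when $t_0<T_{\rm dense}$. This transfers our lower bounds.

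The masks in our upper bounds are the best-aligned neurons and the winner. They converge jointly with $\Sigma_d$, so their learning times converge to those of the limit system.

## D Bounded Masks Above the Threshold

We prove Theorem 4.1(4). The retraining noise of one neuron is $W=\rho B$, with $B$ a standard Brownian motion. Constants may depend on $\rho$ and $k$.

**Lower bound.** Choose $z>1$ with $z^\kappa<\rho$. W.h.p. the driver of each selected neuron is bounded by $z$ on $[0,\sqrt L]$. By Lemma 3.2(2), $|\zeta|\le C_1$ on that interval.

Put $F(t)=C_1+2\sup_{[0,t]}|W|/\sqrt L$. As long as $|\zeta|\le2F$, equation (5) gives
$$|\zeta(t)|\le F(t)\Big(1+2^{k-1}\int_{\sqrt L}^tF^\kappa\,dA\Big).$$
By continuity, there is no explosion while the integral is at most $2^{-k}$. Now $A'(t)\le Ct^{-(k-1)/2}$ and $\mathbb EF(t)^\kappa\le C(1+(t/L)^{\kappa/2})$. Therefore
$$\mathbb E\int_{\sqrt L}^{cL^\kappa}F^\kappa\,dA\le CL^{-(k-3)/4}+C\sqrt c .$$
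Markov's inequality and a union bound over the mask finish the proof.

**Upper bound for a fresh positive neuron.** By Tanaka's formula, before explosion $|\zeta|$ is the sum of a nondecreasing process and $\tilde W/\sqrt L$, where $\tilde W$ has the law of $W$. Hence
$$|\zeta(t)|\ge\frac{\tilde W(t)-\min_{[0,t]}\tilde W}{\sqrt L},$$
and the right side has the law of $|W(t)|/\sqrt L$.

Take $t=C_2L^\kappa$ and $z=\varepsilon\rho\sqrt{t/L}$. Outside probability $O(\varepsilon)$, either the neuron has already exploded, or $|\zeta(t)|\ge z$ and its driver moves by at most $z/4$ on $[t,(1+\varepsilon^3)t]$. In the latter case, subtract this movement from $\zeta$. The result $Y$ satisfies $|Y|'\ge cA'|Y|^{k-1}$. Since
$$z^\kappa\big(A((1+\varepsilon^3)t)-A(t)\big)\ge c\,\varepsilon^{k+1}\sqrt{C_2},$$
it explodes within the interval once $C_2$ is large enough in terms of $\varepsilon$. ∎

## E The Limit of Large Learning Rates

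We prove Theorem 4.3. Put $\omega=\rho^{-2}$, $Y=\zeta_X/\rho$ and $U=X/\rho$. Then
$$Y(t)=U(t)+\frac{k-3}{2\kappa}\int_0^t(\omega+v)^{-(k-1)/2}\,Y(v)^{k-1}\,dv, \tag{12}$$
and $\mathcal I(X)=\int U'^2/\nu$. The function $\nu$ is decreasing in $t$. For each $t>0$, it decreases to $\nu_*=\arccos(q_*)/\pi$ as $\rho\to\infty$.

In terms of $U$, the constraint sets for $T_{\rm best}(\gamma)$ and $T_{\rm fresh}(\gamma)$ both contain
$$\mathcal B_\gamma=\Big\{U:\ U(0)=0,\ \int_0^\infty U'^2\le\gamma\nu_*\Big\}.$$
For $\rho\ge1$ they lie in a common compact set. Every limit point as $\rho\to\infty$ belongs to $\mathcal B_\gamma$, because $|U(0)|\le\sqrt\omega$ and $\int_t^\infty U'^2\le\gamma\nu(t)$ for each $t>0$.

We next show that the explosion time of (12) is continuous at $\omega=0$. By (6), $|U(t)|\le\sqrt{\omega+t}$. As long as $|Y|\le2\sqrt{\omega+t}$, the integrand in (12) is at most $2^{k-1}$ in absolute value. So this bound on $Y$ persists on an interval $[0,t_1]$ depending only on $k$.

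By Arzelà–Ascoli and dominated convergence, subsequential limits exist on $[0,t_1]$. They solve (12) with $\omega=0$ and satisfy $Y=O(\sqrt t)$. Such a solution is unique by Gronwall's inequality, because the Lipschitz constant of the integrand is $O(t^{-1/2})$, which is integrable. After $t_1$ the coefficients converge locally uniformly, and the proof of Lemma 3.2(1) applies.

It follows that $T_{\rm best}(\gamma)$ and $T_{\rm fresh}(\gamma)$ both converge to the least explosion time $\Theta(\gamma)$ over $\mathcal B_\gamma$ at $\omega=0$. By Theorem 4.1(1), $t_1\le\Theta(1)\le C_k$.

At $\omega=0$, for any $\beta>0$, equation (12) is invariant under
$$(Y,U)\longmapsto\beta^{(k-3)/(2\kappa)}\big(Y(\cdot/\beta),\,U(\cdot/\beta)\big).$$
This multiplies the explosion time by $\beta$ and $\int U'^2$ by $\beta^{-1/\kappa}$. Taking $\beta=\gamma^{-\kappa}$ maps $\mathcal B_1$ onto $\mathcal B_\gamma$. Hence $\Theta(\gamma)=\gamma^{-\kappa}\Theta(1)$. ∎
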